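\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\setS}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rms}[1]{\langle #1\rangle_M}

\begin{document}

\title{Disk Margins of Bounded Safety Filters:\\ An Impossibility Theorem and a Sharp Order--Horizon Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal regulators remain stable when the actuator is replaced by $I+\Delta(s)$, for every stable $\Delta$ in an $H_\infty$ ball. We ask whether safety admits such a disk margin. We consider all causal, locally Lipschitz safety filters with bounded output, with or without memory, and linear time-invariant perturbations that start at rest. First, on a compact safe set, and under a condition on the input matrix that every nonzero constant matrix satisfies, a positive disk margin forces the control to tend weakly to zero. Hence, if every uncontrolled trajectory leaves the safe set, no such filter has a disk margin. Second, suppose that the filter is inactive near an equilibrium with stabilizable linearization, from which the plant can reach an unsafe state. Then its margin against perturbations of order $N$ over a horizon $T$ is at most a constant times $1/\min\{N,\sqrt{N\log(1+T/N)}\}$, for large $N$ and $T$. Indeed, a perturbation of this size and a small nominal command can make the filtered loop follow any prescribed finite-time trajectory of the plant from that equilibrium, to any fixed accuracy. Third, on a compact safe set with a strict control barrier function, an inverse optimal input-to-state safe (ISSf) filter attains this bound up to a constant factor. The same law holds over an infinite horizon when $T$ is the memory of the actuator.
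\end{abstract}

\section{Introduction}

\subsection{Safety Filters and Inverse Optimality}

A safety filter receives a nominal command $u_0$ and alters it when the state is in danger of leaving a safe set. The standard design solves a quadratic program (QP) constrained by a control barrier function (CBF) \cite{ames}, and input-to-state safety (ISSf) describes its response to additive disturbances \cite{kolathaya}. Krstic \cite{krstic} showed that doubling the QP correction produces a filter that is optimal for an infinite-horizon game.

In stabilization, the main reward for optimality is robustness at the plant input. A linear quadratic regulator tolerates every gain in $(1/2,\infty)$, and also every stable actuator whose frequency response stays in a suitable disk around the identity \cite{kalman,safonov}. Nonlinear counterparts are given in \cite{sepulchre,krsticli}. The radius of the disk depends neither on the order of the actuator nor on how long the loop runs.

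\subsection{Margins for Safety}

Lyu, Hong, Xie, and Krstic \cite{lyu} asked how much of this theory survives for safety. They obtained gain margins for inverse optimal ISSf controllers and proposed a redesign with margin $[1/2,\infty)$. Adaptive and high-order versions appear in \cite{lu}, and static sector uncertainty is treated in \cite{buch}. The phase margins computed in \cite{mousavi,mestres} concern the \emph{stability} of linear plants under safe feedback.

For \emph{safety} under dynamic uncertainty, the closest work is that of Seiler, Jankovic, and Hellstrom \cite{seiler}. They give a sufficient condition in terms of an exponentially weighted integral quadratic constraint (IQC), subject to the feasibility of an online program. Related upper bounds on peak gains are given in \cite{schwenkel}. These results certify particular designs and leave open what the best design can achieve.

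\subsection{Our Problem and Motivation}

The handling of unmodeled input dynamics in stabilization is a stated motivation of \cite{lyu}, but the margins obtained there concern a constant gain. Two questions remain.
\begin{itemize}
\item Can a safety filter, optimal or not, keep the state safe for all actuators in some disk around the identity?
\item If not, how large a disk can be tolerated when the actuator order and the mission time are limited, and does inverse optimality achieve it?
\end{itemize}
It is classical that an $H_\infty$ bound does not control peaks. The peak gain of a system of order $N$ can exceed its $H_\infty$ norm by a factor of up to $2N+1$ \cite{boyd}, and partial sums of bounded analytic functions can grow logarithmically \cite{landau}. These open-loop facts do not answer our questions, because the filter chooses the input of the actuator. It can watch an error develop, suppress the command, and counteract the error.

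\subsection{Contributions}

All results concern causal, locally Lipschitz filters with bounded output, and linear perturbations that start at rest.
\begin{itemize}
\item On a compact safe set satisfying Assumption \ref{as:compact}, a positive disk margin forces the control to vanish weakly (see Theorem \ref{thm:nogo}). No filter then has a disk margin if the plant needs control to stay safe. For a static feedback that regulates the state through the interior to an equilibrium with Hurwitz linearization, the margin is positive exactly when the equilibrium control is zero (see Corollary \ref{cor:trim}).
\item If a filter is inactive near an equilibrium with stabilizable linearization, then arbitrarily small actuator errors can steer the loop along any finite-time trajectory of the plant from that equilibrium (see Theorem \ref{thm:steer}). For large order $N$ and horizon $T$, an error of size $O(1/\Lambda(N,T))$ suffices, where
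\begin{equation}\label{eq:Lambda}
\Lambda(N,T)=\min\Big\{N,\ \sqrt{N\log(1+T/N)}\Big\}.
\end{equation}
\item If an unsafe state is reachable, every such filter therefore has margin $O(1/\Lambda(N,T))$. On a compact safe set with a strict CBF, one inverse optimal ISSf filter attains this order for all $N$ and $T$ at once (see Theorem \ref{thm:law}). The same law applies to actuators with memory $T$, so that an exponential weight such as the one in \cite{seiler} cannot be dropped for these filters.
\end{itemize}

\subsection{Notation and Terminology}

We write $|\cdot|$ for the Euclidean or induced norm, $\one$ for the vector of ones, $*$ for convolution, $\Var$ for total variation, and $\hat d(\omega)=\int d(t)\e^{-i\omega t}dt$. The supremum norm of a signal $z$ is $\|z\|$, or $\|z\|_I$ on an interval $I$. Signals are extended by zero outside their domain, and
\[
\rms{z}=\sup_{t\in\R}\Big(\frac1M\int_t^{t+M}|z(s)|^2ds\Big)^{1/2}.
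\]
The set $\RR_N$ consists of the proper, stable, real-rational $m\times m$ transfer matrices of McMillan degree at most $N$, and $\RR=\bigcup_N\RR_N$. They always act from zero initial state. We put
\[
\|\Delta\|_\infty=\sup_{\re s>0}|\Delta(s)|,\qquad
\|\Delta\|_{\infty,T}=\sup_{\re s>-1/T}|\Delta(s)|\in[\|\Delta\|_\infty,\infty].
\]
The classical results that we use are stated in Appendix IV.

\section{Preliminaries}

\subsection{Safety Filters and Disk Margins}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+w),\qquad w=\Delta u,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, and $f,g$ are of class $C^2$. The safe set $\setS\subset\R^n$ is closed.

\begin{definition}[Filter]\label{def:filter}
A filter with authority $U$ is a map $u=\F(x,u_0)$ that takes continuous signals on $[0,\infty)$ to a continuous signal with $\|u\|\le U$ and has the following property. For each $b>0$ there is $\ell_b$ such that
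\begin{equation}\label{eq:lip}
|\F(x,u_0)(t)-\F(x',u_0')(t)|\le\ell_b\big(\|x-x'\|_{[0,t]}+\|u_0-u_0'\|_{[0,t]}\big)
\end{equation}
whenever $t\le b$ and the four signals are bounded by $b$ on $[0,t]$.
\end{definition}

A filter is causal, and it may be time-varying, dynamic, or adaptive. It may also ignore $u_0$, so ordinary feedback controllers are included. A Lipschitz law on a compact set becomes a filter after a bounded Lipschitz extension. By Picard iteration and Gronwall's inequality, the closed loop has a unique maximal solution when $\Delta\in\RR$, or when $\Delta$ is convolution with a kernel in $L_1(0,\infty)$. On compact intervals of existence, this solution depends continuously on the kernel in the $L_1$ norm.

\begin{definition}[Disk Margins]
Fix a filter $\F$, an initial state $x_0\in\setS$, and a set $\mathcal U_0$ of nominal signals. We say that $\Delta$ defeats $\F$ (by time $T$) if, for some $u_0\in\mathcal U_0$, the solution satisfies $x(t)\notin\setS$ for some $t$ (with $t\le T$). Define
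\begin{align*}
\mu&=\inf\{\|\Delta\|_\infty:\Delta\in\RR\text{ defeats }\F\},\\
\mu(N,T)&=\inf\{\|\Delta\|_\infty:\Delta\in\RR_N\text{ defeats }\F\text{ by time }T\},\\
\tilde\mu(N,T)&=\inf\{\|\Delta\|_{\infty,T}:\Delta\in\RR_N\text{ defeats }\F\}.
\end{align*}
\end{definition}

The number $\mu$ is the safety analogue of the classical disk margin. In $\mu(N,T)$ the mission is finite. In $\tilde\mu(N,T)$ the mission is infinite, but the actuator forgets its past at rate $1/T$.

\subsection{Inverse Optimal ISSf Filters}

Let $\setS=\{x:h(x)\ge0\}$ and $\alpha>0$. We will use the law
\begin{equation}\label{eq:invopt}
u=u_0+2\frac{\max\{0,-\Omega\}}{|L_gh|^2}(L_gh)^\T,\qquad
\Omega=L_fh+L_gh\,u_0-|L_gh|^2+\alpha h,
\end{equation}
with $u=u_0$ where $\Omega>0$. This is the inverse optimal ISSf filter of \cite{krstic}, in the form of \cite[Lemma 3]{lyu}, for a matched disturbance with penalty $\gamma(r)=r^2$.

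\section{Impossibility of a Disk Margin under Persistent Control}

This section answers the first question. We need a hypothesis ensuring that a large actuator error cannot be absorbed inside $\setS$.

\begin{assumption}\label{as:compact}
The set $\setS$ is compact, and there are a $C^1$ function $W$ and a unit vector $\zeta\in\R^m$ such that $L_gW(x)\zeta\ge1$ on $\setS$.
\end{assumption}

If $g$ has a constant nonzero column, a linear $W$ will do.

\begin{theorem}\label{thm:nogo}
Let Assumption \ref{as:compact} hold. Take any filter, any $x_0\in\setS$, and any single nominal signal, $\mathcal U_0=\{u_0\}$. Let $(\bar x,\bar u)$ be the closed-loop solution for $\Delta=0$. If $\mu>0$, then
\begin{equation}\label{eq:vanish}
\lim_{t\to\infty}\int_t^{t+\tau_0}\bar u(s)\,ds=0,\qquad\forall\tau_0>0,
\end{equation}
and $\dot x=f(x)$ has a solution that stays in $\setS$ for all $t\ge0$. In particular, if every uncontrolled solution leaves $\setS$, then $\mu=0$ for every filter.
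\end{theorem}

The proof rests on the following lemma, which is proved in Appendix I. It is a dual form of the F. and M. Riesz theorem, in the spirit of the results of Landau \cite{landau} and Helson \cite{helson} on partial sums.

\begin{lemma}\label{lem:riesz}
Let $z:\R\to\R$ be a bounded Borel function that vanishes for $t<0$. Suppose that, for some $\tau_0>0$, $\int_t^{t+\tau_0}z$ does not tend to zero as $t\to\infty$. Then there is $\tau>0$ such that, for all $\epsilon,b>0$, some real $d\in C_c^\infty(\R)$ satisfies $\|\hat d\|\le\epsilon$ and $d*z>b$ on $[0,\tau]$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:nogo}.}
Since $\mu>0$, $\bar x$ stays in $\setS$ and exists for all time. Suppose that (\ref{eq:vanish}) fails for a component $\bar u_j$. Let $\tau$ be given by Lemma \ref{lem:riesz} for $z=\bar u_j$, and put
\[
b=\max_{\setS}\big(|L_fW|+U|L_gW|\big)+\frac{1+\max_\setS W-\min_\setS W}{\tau}.
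\]
Given $\epsilon>0$, take $d$ as in the lemma, with support in $[-R,R]$.

\emph{Step 1: A delayed perturbation.} Let $T_1=2R+\tau$ and $w=\zeta\,\big(d(\cdot-T_1)*u_j\big)$. The kernel is supported in $[R+\tau,3R+\tau]$, so this perturbation is causal, and its $H_\infty$ norm is at most $\epsilon$. On $[0,R+\tau]$ we have $w=0$, and hence $u=\bar u$. For $t\in[0,\tau]$, the value $w(T_1+t)$ involves $u$ only at times up to $R+\tau$. Whatever the filter does later,
\[
w(T_1+t)=\zeta\,(d*\bar u_j)(t),\qquad t\in[0,\tau].
\]
If $x$ stayed in $\setS$ on $[0,T_1+\tau]$, then $W(x)$ would increase by at least $1+\max_\setS W-\min_\setS W$ on $[T_1,T_1+\tau]$. This is impossible, so $x$ leaves $\setS$.

\emph{Step 2: A rational perturbation.} The span of $\e^{-kt}$, $k=1,2,\dots$, is dense in $L_1(0,\infty)$. Replace the kernel by a sufficiently close element of this span. The resulting $\Delta\in\RR$ has $\|\Delta\|_\infty\le2\epsilon$, and it still defeats the filter because $\setS$ is closed. Since $\epsilon$ is arbitrary, $\mu=0$. This contradiction proves (\ref{eq:vanish}).

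\emph{Step 3: An uncontrolled solution.} By the Arzel\`a--Ascoli theorem, there are $t_k\to\infty$ such that $\bar x(t_k+\cdot)$ converges locally uniformly to a curve in $\setS$. By (\ref{eq:vanish}), $\bar u(t_k+\cdot)\to0$ weak$^*$. Passing to the limit in the integral form of (\ref{eq:plant}) shows that the curve solves $\dot x=f(x)$.
\hfill$\Box$\vskip5pt

\begin{corollary}\label{cor:trim}
Let Assumption \ref{as:compact} hold and let $u=k(x)$ be bounded and locally Lipschitz. Suppose that $\bar x$ stays in the interior of $\setS$ and converges to an interior equilibrium $x^*$, that $k$ is $C^1$ near $x^*$, and that the Jacobian of $f+gk$ at $x^*$ is Hurwitz. Then $\mu>0$ if and only if $k(x^*)=0$.
\end{corollary}

\noindent\textbf{Proof.}
\emph{Necessity} follows from (\ref{eq:vanish}).

\emph{Sufficiency.} There are a quadratic Lyapunov function $V$ centered at $x^*$ and $v_0,c,C>0$ such that $\{V\le v_0\}\subset\setS$ and $\dot V\le-c|u|^2+C|w|^2$ on this set. Choose $t_1$ with $V(\bar x(t_1))\le v_0/4$, and let $\|\Delta\|_\infty\le\epsilon$. Then $\int_0^{t_1}|w|\le\epsilon Ut_1$. For small $\epsilon$, therefore, $x$ stays in $\setS$ on $[0,t_1]$ and $V(x(t_1))\le v_0/2$. Afterwards, as long as $V\le v_0$,
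\[
V(x(t))\le\frac{v_0}2+C\epsilon^2U^2t_1-(c-C\epsilon^2)\int_{t_1}^t|u|^2.
\]
For small $\epsilon$ the right side is less than $v_0$, so $x$ never leaves $\setS$.
\hfill$\Box$

\begin{example}
Let $\dot x=-1+u$ and $\setS=[-1,1]$. The feedback $u=1-2x$ is a linear quadratic regulator about the trim value $u=1$. It keeps $\setS$ invariant for every gain in $[1/2,\infty)$, and the linear loop is stable whenever $\|\Delta\|_\infty<1$. Nevertheless, its disk margin for safety is zero, and so is that of every other filter for this plant.
\end{example}

\begin{remark}
Theorem \ref{thm:nogo} allows any finite authority, so no bounded increase of control effort restores the margin. It does not cover laws that become unbounded at the boundary, such as funnel controllers \cite{funnel}.
\end{remark}

\section{Steering a Filtered Loop through the Actuator}

We now turn to quantitative bounds. The safe set plays no role in this section.

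\begin{assumption}\label{as:eq}
We have $f(x^*)+g(x^*)u^*=0$, and the pair $(A,B)$ is stabilizable, where $A$ is the Jacobian of $f+gu^*$ at $x^*$ and $B=g(x^*)$.
\end{assumption}

\begin{definition}[Transparency]
Let $\rho>0$. A filter is $\rho$-transparent if $u(t)=u_0(t)$ whenever $x$ is $C^1$ on $[0,t]$ and $|x-x^*|$, $|\dot x|$, and $|u_0-u^*|$ are all at most $\rho$ on $[0,t]$.
\end{definition}

This is a weak form of minimal invasiveness: the filter may take over permanently as soon as one of the three thresholds is crossed. It implies $U\ge|u^*|+\rho$. From now on, $x_0=x^*$ and $\mathcal U_0$ is the set of continuous signals with $\|u_0-u^*\|_{[0,\infty)}\le\rho$.

\begin{theorem}\label{thm:steer}
Let Assumption \ref{as:eq} hold and let $U,\rho,\delta,\tau>0$. Let $x^\sharp$ solve $\dot x=f(x)+g(x)v^\sharp$ on $[0,\tau]$, with $x^\sharp(0)=x^*$ and $v^\sharp$ bounded and measurable. There are constants $C^\sharp$ and $N_0$, depending only on these data, with the following property. For every $\rho$-transparent filter with authority $U$ and all $N,T\ge N_0$, there exist a diagonal $\Delta\in\RR_N$, a signal $u_0\in\mathcal U_0$, and a time $T_0\le T-\tau$ such that
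\begin{itemize}
\item[(i)] $\|\Delta\|_{\infty,T}\le C^\sharp/\Lambda(N,T)$;
\item[(ii)] $u=u_0$ and $|x-x^*|\le\delta$ on $[0,T_0]$;
\item[(iii)] $|x(T_0+t)-x^\sharp(t)|\le\delta$ for $t\in[0,\tau]$.
\end{itemize}
\end{theorem}

The perturbation is a bank of lightly damped resonators, and the mechanism is that of pulse compression by a matched filter. A small command charges the resonators. Their outputs nearly cancel until time $T_0$, and then add up to a prescribed pulse. The difficulty is to keep the output small throughout the charging period, which may be exponentially long in $N$, while losing only a constant factor in gain. The next lemma, proved in Appendix II, does this. The pulse is placed at time zero.

\begin{lemma}\label{lem:bank}
Let $\tau,\kappa>0$, $A\in\R^{n\times n}$, and $b\in\R^n$. Let $p_1,\dots,p_L$ be continuous real functions on $(-\infty,\tau]$ that vanish for $t\le0$. There are a constant $C$ and an integer $J_0\ge1$ such that the following holds for all integers $J,K\ge J_0$, with
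\[
M=JK,\qquad\Gamma=J\sqrt K.
\]
There exist $T_0\in(0,CM\e^J]$, smooth signals $r:\R\to\R$ and $\xi:\R\to\R^n$ that vanish outside $(-T_0,0)$, and real, strictly proper, scalar transfer functions $D_1,\dots,D_L$ with a common Hurwitz denominator of degree $4M$, such that for each $l$:
\begin{itemize}
\item[(a)] $\|r\|+\|\xi\|\le C$ and $\|\dot\xi-A\xi-br\|\le C/M$;
\item[(b)] $\|D_l\|_{\infty,T_0}\le C/\Gamma$, and the step response of $D_l$ is bounded by $C/\Gamma$;
\item[(c)] $|(D_lr)(t)-p_l(t)|\le\kappa$ for all $t\le\tau$;
\item[(d)] every bounded measurable $z$ supported in $[-T_0,\tau]$ satisfies
\[
\|D_lz\|_{[-T_0,\tau]}\le C\rms{z},\qquad\rms{D_lz}\le CM^{-1/2}\|z\|.
\]
\end{itemize}
\end{lemma}

The peak gain of $D_l$ is not small, so a small-gain argument in the supremum norm is unavailable. The two estimates in (d) replace it.

\vskip5pt\noindent\textbf{Proof of Theorem \ref{thm:steer}.}
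Multiply $f$ and $g$ by a smooth compactly supported function that equals one on a ball containing the closed $\delta$-neighborhood of the range of $x^\sharp$. A solution satisfying (ii) and (iii) stays in that ball, so it suffices to treat the modified plant. Fix $G$ such that $A+BG$ is Hurwitz.

We choose, in this order, a large integer $L$, a small $\kappa\in(0,1)$, a small $\eta\in(0,1)$, and large $J,K$. Constants $C_0$ depend only on the data of the theorem. Constants $C$ may also depend on $L$ and $\kappa$.

\emph{Step 1: A family of perturbations.} Let $V=U+\|v^\sharp\|$. Split $[0,\tau]$ into equal intervals $I_1,\dots,I_L$. Let $p_l$ be the tent function of height $2$ on $I_l$, whose mean over $I_l$ is one. Apply Lemma \ref{lem:bank} with $b=B\one$ and accuracy $\kappa/(LV)$, and shift time so that the loop starts at $-T_0$. For $\vartheta$ in
\[
\Theta=\{(\vartheta_1,\dots,\vartheta_L):\vartheta_l\in\R^m,\ |\vartheta_l|\le V\},
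\]
put $p_\vartheta=\sum_lp_l\vartheta_l$ and
\begin{equation}\label{eq:attack}
\Delta_\vartheta=\frac1\eta\sum_{l=1}^LD_l\operatorname{diag}(\vartheta_l),\qquad
u_0=u^*+\operatorname{sat}(\eta r\one+Gy),\qquad y=x-x^*-\eta\xi.
\end{equation}
Here $\operatorname{sat}$ is the projection onto the ball of radius $\rho$. We have $\Delta_\vartheta\in\RR_{4mM}$ and $\|\Delta_\vartheta\|_{\infty,T_0}\le C/(\eta\Gamma)$. The closed loop with (\ref{eq:attack}) has a unique solution on $[-T_0,\tau]$, which depends continuously on $\vartheta$. The signal $u_0$ that it generates extends to an element of $\mathcal U_0$, and reproduces the same solution when applied as an external signal.

Let $u$ be any control with $|u|\le U$ on an interval $[-T_0,t_1]$, $t_1\le\tau$, and write $u=u^*+\eta r\one+\tilde u$ there. Apply (b), (c), and (d), respectively, to these three terms, and use $\Gamma\ge\sqrt M$. With all signals restricted to this interval,
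\begin{equation}\label{eq:west}
\|w-p_\vartheta\|\le\kappa+\frac C\eta\big(M^{-1/2}+\rms{\tilde u}\big),\qquad
\rms{w}\le\frac{C}{\eta\sqrt M}.
\end{equation}

\emph{Step 2: The filter stays inactive on $[-T_0,0]$.} First consider the loop with the filter removed, $u=u_0$. Take $\rho_1>0$ with $|G|\rho_1\le\rho/2$, and take $\eta$ so small that
\[
\eta(\|\xi\|+\sqrt m\|r\|)\le\min\{\kappa,\rho/2\}.
\]
Note that $y(-T_0)=0$. Let $t_1$ be the first time in $[-T_0,0]$ at which $|y|=\rho_1$, or $t_1=0$ if there is none. On $[-T_0,t_1]$ the saturation is inactive and $\tilde u=Gy$. By Taylor's formula and (a),
\[
|\dot y-(A+BG)y|\le C_0(|w|+|y|^2)+C(\eta^2+M^{-1}).
\]
If $\rho_1$ is small, depending only on the data, a quadratic Lyapunov function absorbs the term $|y|^2$. Thus, for some $\lambda>0$ depending only on the data,
\begin{equation}\label{eq:yest}
|y(t)|\le C_0\int_{-T_0}^t\e^{-\lambda(t-s)}|w(s)|\,ds+C(\eta^2+M^{-1}),\qquad t\le t_1.
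\end{equation}
The norm $\rms{\cdot}$ is translation invariant. Minkowski's inequality and the second estimate in (\ref{eq:west}) therefore give
\begin{equation}\label{eq:yrms}
\rms{y}\le C\big(\eta^2+\eta^{-1}M^{-1/2}\big).
\end{equation}
Since $p_\vartheta=0$ for $t\le0$, the first estimate in (\ref{eq:west}) yields
\[
\|w\|\le\kappa+C\big(\eta+\eta^{-2}M^{-1/2}\big).
\]
Fix $\eta$ small and then enlarge $J_0$, so that the last term here and the last term in (\ref{eq:yest}) are at most $\kappa$. Then $|w|\le2\kappa$, and $|y|$, $|x-x^*|$, $|u_0-u^*|$, and $|\dot x|$ are at most $C_0\kappa$ on $[-T_0,t_1]$. We require $C_0\kappa<\min\{\rho_1,\rho,\delta\}$, which gives $t_1=0$. By transparency and uniqueness, this is also the solution of the filtered loop on $[-T_0,0]$. This proves (ii) for every $\vartheta$.

\emph{Step 3: The filter cannot alter the pulse.} On $[0,\tau]$ we have $r=0$, and hence $|\tilde u|\le2U$. This interval adds at most $2U\sqrt{\tau/M}$ to $\rms{\tilde u}$. Using (\ref{eq:west}) and (\ref{eq:yrms}), and enlarging $J_0$ again, we obtain
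\begin{equation}\label{eq:pulse}
|w(t)-p_\vartheta(t)|\le3\kappa,\qquad t\in[0,\tau],\ \vartheta\in\Theta.
\end{equation}

\emph{Step 4: Cancelling the response of the filter.} Let $u_\vartheta$ be the output of the filter. The map
\[
\vartheta\mapsto\Big(\frac L\tau\int_{I_l}(v^\sharp-u_\vartheta)\,dt\Big)_{l=1}^L
\]
is continuous from $\Theta$ to $\Theta$. By Brouwer's theorem it has a fixed point, which we now use. Then $u+p_\vartheta-v^\sharp$ has zero integral over each $I_l$ and is bounded by $3V$. By (\ref{eq:pulse}), the function $E(t)=\int_0^t(u+w-v^\sharp)$ satisfies
\[
|E(t)|\le3V\tau/L+3\kappa\tau,\qquad t\in[0,\tau].
\]
Also $|u+w|\le3V+3$, so $|\dot x|\le C_0$. Integration by parts gives
\begin{align*}
x(t)-x^\sharp(t)={}&x(0)-x^*+\int_0^t\big[f(x)-f(x^\sharp)+(g(x)-g(x^\sharp))v^\sharp\big]ds\\
&+g(x(t))E(t)-\int_0^t\Big[\frac{d}{ds}g(x(s))\Big]E(s)\,ds.
\end{align*}
By Gronwall's inequality, $|x-x^\sharp|\le C_0(\kappa+1/L)$ on $[0,\tau]$. This proves (iii), provided that $L$ is large and $\kappa$ is small.

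\emph{Step 5: Choice of $J$ and $K$.} Now $L$, $\kappa$, $\eta$, and $J_0$ are fixed, and $T_0+\tau\le CJK\e^J$. Put
\[
N'=\min\{N,T\},\qquad H=\min\{N',\log(1+T/N')\}.
\]
Then $\Lambda(N,T)\le2\sqrt{N'H}$. This is clear for $N\le T$, and for $N>T\ge1$ it follows from $\Lambda(N,T)\le\sqrt T$ and $H=\log2$. For a small constant $\beta\in(0,1)$, let
\[
J=J_0+\lfloor\beta^2H\rfloor,\qquad K=\lfloor\beta N'/J\rfloor,\qquad N_0=J_0/\beta^2.
\]
If $N'\ge N_0$, then $J\le2\beta^2N'$, and so $K\ge\lfloor1/(2\beta)\rfloor$. Moreover, $JK\le\beta N'$ and $\e^J\le2\e^{J_0}T/N'$. For small $\beta$ we thus have $K\ge J_0$, $4mJK\le N$, and $T_0+\tau\le T$. Finally,
\[
\Gamma^2=J\cdot JK\ge\beta^2H\cdot\beta N'/2.
\]
Since $\|\Delta_\vartheta\|_{\infty,T}\le\|\Delta_\vartheta\|_{\infty,T_0}\le C/(\eta\Gamma)$, this proves (i).
\hfill$\Box$

\begin{remark}
When $\|\Delta\|_\infty<1/2$, the actuator can be written as $I+\Delta=\frac12(I+P)$ with $P=I+2\Delta$ strictly passive. For large $N$ and $T$, the actuators in Theorem \ref{thm:steer} are therefore of the kind that the margins of optimal stabilization cover \cite{sepulchre,krsticli}.
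\end{remark}

\section{Sharp Disk Margins and Inverse Optimal ISSf Filters}

The following result answers the second question.

\begin{theorem}\label{thm:law}
Let Assumption \ref{as:eq} hold and let $\rho>0$.
\begin{itemize}
\item[(i)] Suppose that some bounded input drives the unperturbed plant from $x^*$ to a point outside $\setS$. For each $U$ there are $C$ and $N_0$ such that every $\rho$-transparent filter with authority $U$ satisfies
\[
\max\{\mu(N,T),\tilde\mu(N,T)\}\le\frac{C}{\Lambda(N,T)},\qquad\forall N,T\ge N_0.
\]
\item[(ii)] Suppose that $\setS=\{h\ge0\}$ is compact, $h\in C^2$, $h(x)>0$ for $|x-x^*|\le\rho$, and $h$ is a strict CBF, that is,
\begin{equation}\label{eq:cbf}
h(x)=0,\ L_gh(x)=0\ \Rightarrow\ L_fh(x)>0.
\end{equation}
For all large $\alpha$, the law (\ref{eq:invopt}) on $\setS\times\{|u_0-u^*|\le\rho\}$ extends to a $\rho$-transparent filter. For this filter there is $c>0$ such that
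\[
\min\{\mu(N,T),\tilde\mu(N,T)\}\ge\frac{c}{\Lambda(N,T)},\qquad\forall N,T\ge1.
\]
\end{itemize}
\end{theorem}

Part (ii) uses the following finite-memory version of the bound in \cite{boyd}, which is proved in Appendix III.

\begin{lemma}\label{lem:window}
There is a constant $C_m$, depending only on $m$, with the following property. If $N,T\ge1$, $\Delta\in\RR_N$, and $|u(s)|\le\e^{-(t-s)/T}$ for $0\le s\le t$, then
\[
\|\Delta u\|_{L_2[t-1,t]}\le C_m\Lambda(N,T)\|\Delta\|_\infty.
\]
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:law}.}
(i) Apply Theorem \ref{thm:steer} with $x^\sharp(\tau)\notin\setS$ and with $\delta$ smaller than the distance from $x^\sharp(\tau)$ to $\setS$.

(ii) Let $\mathcal Z=\setS\times\{|u_0-u^*|\le\rho\}$. By (\ref{eq:cbf}) and compactness, for large $\alpha$ we have $\Omega>0$ at all points of $\mathcal Z$ where $L_gh=0$, and at all points of $\mathcal Z$ where $|x-x^*|\le\rho$. Hence (\ref{eq:invopt}) is Lipschitz on $\mathcal Z$, and any bounded Lipschitz extension is a $\rho$-transparent filter. Let $U$ be its authority. The function $|\Omega|+|L_gh|^2$ has a positive minimum $c_0$ on $\mathcal Z$. As long as $x\in\setS$,
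\[
\dot h=|\Omega|+|L_gh|^2-\alpha h+L_gh\,w\ge c_0-\alpha h-|w|\max_\setS|L_gh|.
\]
Therefore, with a constant $C'$ independent of $\Delta$, $N$, and $T$,
\begin{equation}\label{eq:hlow}
h(x(t))\ge\min\{h(x_0),c_0/\alpha\}-C'\sup_{t'\le t}\|w\|_{L_2[t'-1,t']}.
\end{equation}

\emph{Case I: Finite horizon.} For $0\le s\le t\le T$ we have $|u(s)|\le\e U\e^{-(t-s)/T}$. Lemma \ref{lem:window} gives $\|w\|_{L_2[t-1,t]}\le\e UC_m\Lambda(N,T)\|\Delta\|_\infty$.

\emph{Case II: Fading memory.} Let $\|\Delta\|_{\infty,T}<\infty$ and fix any $t\ge0$. The system $\Delta(\cdot-1/T)$ belongs to $\RR_N$, has $H_\infty$ norm $\|\Delta\|_{\infty,T}$, and maps $s\mapsto\e^{-(t-s)/T}u(s)$ to $s\mapsto\e^{-(t-s)/T}w(s)$. Lemma \ref{lem:window} gives $\|w\|_{L_2[t-1,t]}\le\e UC_m\Lambda(N,T)\|\Delta\|_{\infty,T}$.

In both cases, if the relevant norm of $\Delta$ is below $c/\Lambda(N,T)$ with $c$ small, then (\ref{eq:hlow}) prevents $h$ from reaching zero.
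\hfill$\Box$

\begin{remark}
Under the hypotheses of both parts, and for any fixed and sufficiently large authority, the best margin of a $\rho$-transparent filter has three regimes for large $N$ and $T$.
\begin{itemize}
\item For $T\le N$, it is of order $T^{-1/2}$.
\item For $N\le T\le N\e^N$, it is of order $(N\log(1+T/N))^{-1/2}$.
\item For $T\ge N\e^N$, it is of order $1/N$.
\end{itemize}
The memoryless filter (\ref{eq:invopt}) attains all three without knowing $N$ or $T$. Memory and adaptation can gain at most a constant factor.
\end{remark}

\begin{remark}
The bound $\|\Delta\|_{\infty,T}\le\epsilon$ implies the IQC of \cite{seiler} with constant weight $\epsilon$ and exponent $2/T$. Under the hypotheses of part (i), the radius that a transparent filter with fixed authority can tolerate therefore tends to zero at least as fast as the square root of that exponent.
\end{remark}

\begin{example}
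Let $\dot x=u$, $h=1-x^2$, $x^*=u^*=0$, and $\rho<1$. Both parts of Theorem \ref{thm:law} apply. The filter $u\equiv0$ is safe for every $\Delta$, so transparency cannot be omitted from part (i).
\end{example}

\section{Conclusion}

The analogy between optimal stabilization and optimal safety does not extend from gain margins to disk margins. On compact safe sets satisfying Assumption \ref{as:compact}, a bounded filter has a disk margin only if its control vanishes weakly. Under the hypotheses of Theorem \ref{thm:law}, what remains for transparent filters is a margin of exact order $1/\Lambda(N,T)$, and an inverse optimal ISSf filter achieves it. For these filters, a frequency-response bound on the actuator certifies safety only together with further information, such as the order, the memory, or the mission time. We have not optimized the constants or determined their dependence on $U$ and $\rho$.

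\section*{Appendix I: Proof of Lemma \ref{lem:riesz}}

Let $Z(t)=\int_t^{t+\tau_0}z$. This function is Lipschitz. After changing the sign of $z$ if necessary, there are $c,\tau>0$ and $t_k\to\infty$ such that $Z\ge c$ on $[t_k,t_k+\tau]$.

Suppose that the conclusion fails for this $\tau$ and some $\epsilon,b>0$. Then the symmetric convex set
\[
\big\{(d*z)|_{[0,\tau]}:d\in C_c^\infty(\R)\text{ real},\ \|\hat d\|\le\epsilon\big\}
\]
is disjoint from the open convex set $\{p\in C[0,\tau]:p>b\}$. By the Hahn--Banach theorem, a nonzero measure $\mathfrak m$ on $[0,\tau]$ separates them. It is bounded below on the second set, so it is nonnegative, and we normalize its mass to one. Put $y(s)=\int z(s+t)\,d\mathfrak m(t)$. Then
\[
\Big|\int d(-s)y(s)\,ds\Big|=\Big|\int(d*z)\,d\mathfrak m\Big|\le\frac b\epsilon\|\hat d\|
\]
for all real test functions $d$. For complex $d$ the bound holds with an extra factor of two.

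By the Hahn--Banach and Riesz representation theorems, there is a finite complex measure $\mathfrak n$ on $\R$ with $\int d(-s)y(s)\,ds=\int\hat d\,d\mathfrak n$ for all test functions $d$. Hence $y(s)=\int\e^{i\omega s}d\mathfrak n(\omega)$ almost everywhere. Since $y=0$ for $s<-\tau$, Lemma \ref{lem:classical}(i) shows that $\mathfrak n$ is absolutely continuous. By the Riemann--Lebesgue lemma, $\int_{t_k}^{t_k+\tau_0}y\to0$. But this integral equals $\int Z(t_k+t)\,d\mathfrak m(t)\ge c$, a contradiction.

\section*{Appendix II: Proof of Lemma \ref{lem:bank}}

\emph{Step 1: Band-limited pulses.} Fix an integer $\omega_0\ge|A|+1$. The Schwartz functions
\[
q(t)=\int c(\omega)\e^{i\omega t}d\omega,\qquad c\in C_c^\infty((\omega_0,\omega_0+1);\mathbb C),
\]
are dense in the space of continuous functions on $(-\infty,\tau]$ that vanish at $-\infty$. Indeed, if a finite measure $\mathfrak m$ on $(-\infty,\tau]$ annihilates them, then $\int\e^{i\omega t}d\mathfrak m(t)$ vanishes on $(\omega_0,\omega_0+1)$. This function is continuous on the closed lower half-plane and holomorphic inside. By Schwarz reflection it vanishes identically, so $\mathfrak m=0$.

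For each $l$, choose $c$ with $|q-p_l|\le\kappa/2$ on $(-\infty,\tau]$. Only the coefficients of $D_l$ will depend on $c$, so we drop the index $l$.

Let $\psi(t)=t\e^{-t}$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. Choose a nonnegative $\chi\in C_c^\infty((-2,-1))$ such that $\phi=\psi*\chi$ satisfies $\phi(0)=1$. The function $\phi$ is bounded and Lipschitz, and it vanishes for $t\le-2$. For a parameter $\nu\in(0,1/16]$, set
\[
a_j=\frac{\nu^2}{M}\e^{-\nu^3j},\qquad\psi_j(t)=a_j\psi(a_jt)\quad(1\le j\le J),\qquad T_0=\frac2{a_J}.
\]
Below, constants $C_1$ are independent of $\nu$, $J$, and $K$, while constants $C$ may depend on $\nu$. Clearly, $T_0\le CM\e^J$.

\emph{Step 2: Frequencies that prevent an early pulse.} We claim that, for $J$ large depending on $\nu$, there are $\theta_1,\dots,\theta_J\in[0,1)$, at mutual distances at least $\nu/J$ modulo one, such that
\begin{equation}\label{eq:Q}
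Q(s)=\frac1J\sum_{j=1}^J\phi(a_jKs)\e^{i\theta_js}
\quad\text{satisfies}\quad
|Q(-2\pi\ell)|\le6\nu\|\phi\|,\quad\ell=1,2,\dots
\end{equation}
Choose the $\theta_j$ successively at random. Each is uniform on the set of points whose distance modulo one from all earlier choices is at least $\nu/J$. The excluded set has measure at most $2\nu$. For $\ell\ge1$, the conditional mean of $\e^{-2\pi i\ell\theta_j}$ therefore has modulus at most $2\nu/(1-2\nu)\le4\nu$.

Subtracting the conditional means from the terms of $JQ(-2\pi\ell)$ leaves martingale differences bounded by $2\|\phi\|$. Apply Lemma \ref{lem:classical}(v) to their real and imaginary parts, with threshold $\nu J\|\phi\|$. The bound in (\ref{eq:Q}) then fails for a given $\ell$ with probability at most $4\e^{-\nu^2J/8}$.

We have $Q(-2\pi\ell)=0$ when $2\pi K\ell\ge T_0$, so at most $J\nu^{-2}\e^{\nu^3J}$ values of $\ell$ matter. The total failure probability is at most $4J\nu^{-2}\e^{-\nu^2J/16}$. This is less than one for large $J$, which proves the claim.

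\emph{Step 3: The construction.} For $1\le j\le J$ and $0\le k<K$, put
\[
\omega_{jk}=\omega_0+\frac{k+\theta_j}K,\qquad c_k=c\Big(\omega_0+\frac kK\Big).
\]
The $2M$ numbers $\pm\omega_{jk}$ are at mutual distances at least $\nu/M$. With the signs $\sigma_k$ of Lemma \ref{lem:classical}(iii), define
\begin{align*}
r(t)&=\frac2{\sqrt K}\re\sum_{j,k}\sigma_k\chi(a_jt)\e^{i\omega_{jk}t},\\
\xi(t)&=\frac2{\sqrt K}\re\sum_{j,k}\sigma_k\chi(a_jt)\e^{i\omega_{jk}t}(i\omega_{jk}I-A)^{-1}b,\\
d(t)&=\frac1\Gamma\re\sum_{j,k}\sigma_kc_k\psi_j(t)\e^{i\omega_{jk}t}.
\end{align*}
The signals $r$ and $\xi$ vanish outside $(-T_0,0)$. The system with impulse response $d$ is
\begin{equation}\label{eq:D}
D(s)=\frac1{2\Gamma}\sum_{j,k}\sigma_k\Big[\frac{c_ka_j^2}{(s+a_j-i\omega_{jk})^2}+\frac{\bar c_ka_j^2}{(s+a_j+i\omega_{jk})^2}\Big],
\end{equation}
which has a Hurwitz denominator of degree $4M$ that does not depend on $c$. For a real input $z$,
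\begin{equation}\label{eq:Z}
(Dz)(t)=\frac1\Gamma\re\sum_{j,k}\sigma_kc_k\e^{i\omega_{jk}t}Z_{jk}(t),\qquad
Z_{jk}(t)=\int\psi_j(t-s)\e^{-i\omega_{jk}s}z(s)\,ds.
\end{equation}

\emph{Step 4: Proof of (a).} For each $t$, at most $2\nu^{-3}$ indices $j$ satisfy $a_jt\in(-2,-1)$. For each $j$, the sum over $k$ in $r$ is $O(\sqrt K)$ by Lemma \ref{lem:classical}(iii). The same holds for $\xi$ after summation by parts, because $(i\omega I-A)^{-1}$ and its derivative have norm at most one for $\omega\ge\omega_0$. Finally, $\dot\xi-A\xi-br$ is given by the formula for $\xi$ with $a_j\chi'(a_jt)$ in place of $\chi(a_jt)$, and $a_j\le1/M$.

\emph{Step 5: Proof of (b).} For $\re s>-1/T_0=-a_J/2$,
\[
\frac{a_j^2}{|s+a_j\mp i\omega_{jk}|^2}\le\min\Big\{4,\frac{\nu^4}{M^2(\operatorname{Im}s\mp\omega_{jk})^2}\Big\}.
\]
By the separation of the frequencies, the sum of these bounds is at most an absolute constant. Thus $\|D\|_{\infty,T_0}\le C_1/\Gamma$. Integration by parts gives $|\int_0^t\psi_j(s)\e^{i\omega_{jk}s}ds|\le C_1a_j\le C_1/M$. Summing $M$ such terms bounds the step response by $C_1/\Gamma$.

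\emph{Step 6: Proof of (c).} Take $z=r$ in (\ref{eq:Z}) and expand $r$ into its $2M$ complex tones. The tone at frequency $\omega_{jk}$ contributes $K^{-1/2}\sigma_k\phi(a_jt)$ to $Z_{jk}(t)$.

For any $j'$, the function $s\mapsto\psi_j(t-s)\chi(a_{j'}s)$ is Lipschitz and compactly supported. The total variation of its derivative is at most
\[
\Var(\psi_j')\|\chi\|+2a_{j'}\|\psi_j'\|_{L_1}\|\chi'\|+a_{j'}^2\|\psi_j\|_{L_1}\|\chi''\|\le C_1\nu^4/M^2.
\]
After two integrations by parts, a tone at distance $\varpi>0$ from $\omega_{jk}$ contributes at most $C_1K^{-1/2}\nu^4/(M\varpi)^2$. By the separation, all these tones together contribute at most $C_1K^{-1/2}\nu^2$. Since $\Gamma\sqrt K=M$, we obtain
\begin{equation}\label{eq:PQ}
\big|(Dr)(t)-\re[P(t)Q(t/K)]\big|\le C_1\nu^2,\qquad
P(t)=\frac1K\sum_{k=0}^{K-1}c_k\e^{i(\omega_0+k/K)t}.
\end{equation}

Because $\omega_0$ is an integer, Poisson summation gives $P(t)=\sum_{\ell\in\Z}q(t_\ell)$ with $t_\ell=t+2\pi K\ell$. We have $Q(0)=1$ and $\|Q\|+\|Q'\|\le C_1$, since $a_jK\le1$. In particular, $|Q(t/K)-Q(-2\pi\ell)|\le C_1|t_\ell|/K$. With (\ref{eq:Q}), this yields
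\[
|P(t)Q(t/K)-q(t)|\le\frac{C_1}K\sum_{\ell\in\Z}|t_\ell q(t_\ell)|+C_1\nu\sum_{\ell\ge1}|q(t_\ell)|+C_1\sum_{\ell\le-1}|q(t_\ell)|.
\]
If $t\le\tau\le K$ and $\ell\le-1$, then $|t_\ell|\ge K$, so the last sum is absorbed by the first. As $q$ is a Schwartz function, the right side is at most $C_1(\nu+1/K)$, uniformly in $t\le\tau$. Combining this with (\ref{eq:PQ}) and Step 1,
\[
|(Dr)(t)-p(t)|\le\kappa/2+C_1(\nu+1/K),\qquad t\le\tau.
\]
Fix $\nu$ small enough for all $L$ pulses, and then take $J_0$ large. This proves (c).

\emph{Step 7: The first estimate in (d).} By (\ref{eq:D}), $\int|D(i\omega)|\,d\omega\le C\Gamma^{-1}\sum_{j,k}a_j\le C/\Gamma$. With (b) and Parseval's identity, $\int d^2\le C/\Gamma^2$. Lemma \ref{lem:classical}(ii) gives $\int s\,d(s)^2ds\le CM/\Gamma^2$. Hence
\[
\int_0^\infty(M+s)\,d(s)^2ds\le CM/\Gamma^2=C/J.
\]
Splitting into intervals of length $M$ and using $T_0\le CM\e^J$, we also have
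\[
\int_0^{T_0+\tau}\frac{z(t-s)^2}{M+s}\,ds\le\rms{z}^2\sum_{0\le k\le(T_0+\tau)/M}\frac1{1+k}\le CJ\rms{z}^2.
\]
The Cauchy--Schwarz inequality now gives $|(Dz)(t)|\le C\rms{z}$ for $t\le\tau$.

\emph{Step 8: The second estimate in (d).} An integrable function $\varphi$ of bounded variation satisfies
\begin{equation}\label{eq:period}
\sum_{\ell\in\Z}|\varphi(s+2\pi K\ell)|\le\frac{\|\varphi\|_{L_1}}{2\pi K}+\Var(\varphi).
\end{equation}
For fixed $j$ and $t$, the numbers $Z_{jk}(t)/(2\pi K)$ are Fourier coefficients of the $2\pi K$-periodization of $s\mapsto\psi_j(t-s)\e^{-i\omega_{j0}s}z(s)$. By (\ref{eq:period}) and $a_j\le1/K$, this periodization is bounded by $C\|z\|/K$. Bessel's inequality gives $\sum_k|Z_{jk}|^2\le C\|z\|^2$. The same argument with $\psi_j'$ gives $\sum_k|\dot Z_{jk}|^2\le Ca_j^2\|z\|^2$. The vector $Z=(Z_{jk})$ thus satisfies
\[
|Z(t)|\le C\sqrt J\|z\|,\qquad|\dot Z(t)|\le C\sqrt J\|z\|/M.
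\]
On an interval $I=[t_0,t_0+M]$, substitute $Z(t)=Z(t_0)+\int_{t_0}^t\dot Z(s)\,ds$ into (\ref{eq:Z}). Minkowski's inequality and Lemma \ref{lem:classical}(iv) give
\[
\|Dz\|_{L_2(I)}\le\frac{\|c\|}\Gamma\Big(M+\frac{2\pi M}\nu\Big)^{1/2}\Big(|Z(t_0)|+\int_I|\dot Z|\Big)\le C\frac{\sqrt{MJ}}\Gamma\|z\|=C\|z\|.
\]
Dividing by $\sqrt M$ completes the proof.

\section*{Appendix III: Proof of Lemma \ref{lem:window}}

Each entry of $\Delta$ has degree at most $N$ and norm at most $\|\Delta\|_\infty$. We may therefore assume that $m=1$ and $\|\Delta\|_\infty=1$. Let $d$ be the impulse response of $\Delta-\Delta(\infty)$. By Lemma \ref{lem:classical}(ii), $|\Delta u|\le2N+1$ on $[0,t]$. It remains to prove the bound by the second term of (\ref{eq:Lambda}).

\emph{Case I: $T\le N$.} We have $\|\Delta u\|_{L_2[0,t]}\le\|u\|_{L_2[0,t]}\le\sqrt T$, and $T\log2\le N\log(1+T/N)$.

\emph{Case II: $T>N$.} Split $u$ at time $t-1-N$. The later part, and hence its response, has $L_2$ norm at most $\sqrt{N+1}$ up to time $t$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:classical}(ii), the response to the earlier part is bounded on $[t-1,t]$ by
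\[
\int_N^\infty|d(s)|\e^{-s/T}ds\le\sqrt N\Big(\int_N^\infty\e^{-2s/T}\frac{ds}s\Big)^{1/2}\le\sqrt{N(1+\log(T/N))}.
\]
Both contributions are at most a constant times $\sqrt{N\log(1+T/N)}$.

\section*{Appendix IV: Classical Results}

\begin{lemma}\label{lem:classical}
The following statements hold.
\begin{itemize}
\item[(i)] (F. and M. Riesz \cite[Ch.~8]{rudinbook}) A finite complex measure on $\R$ whose Fourier transform vanishes on a half-line is absolutely continuous.
\item[(ii)] (\cite{boyd}, \cite{zhou}) Let $D$ be scalar, proper, stable, and real-rational of degree at most $N$. Let $d$ be the impulse response of $D-D(\infty)$, and let $s_k\le\|D\|_\infty$ be the Hankel singular values. Then
\[
\int_0^\infty|d|\le2\sum_ks_k\le2N\|D\|_\infty,\qquad
\int_0^\infty t\,d(t)^2dt=\sum_ks_k^2\le N\|D\|_\infty^2.
\]
The equality expresses the Hilbert--Schmidt norm of the operator with kernel $d(t+s)$.
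\item[(iii)] (Rudin--Shapiro \cite{rudin}) There are signs $\sigma_k\in\{-1,1\}$ such that $|\sum_{k=0}^{K-1}\sigma_k\e^{ik\theta}|\le5\sqrt K$ for all $K\ge1$ and $\theta\in\R$.
\item[(iv)] (Montgomery--Vaughan \cite{mv}) If the real numbers $\omega_k$ are at mutual distances at least $\varpi>0$, then, for every bounded interval $I$ and finitely many complex numbers $z_k$,
\[
\int_I\Big|\sum_kz_k\e^{i\omega_kt}\Big|^2dt\le\Big(|I|+\frac{2\pi}\varpi\Big)\sum_k|z_k|^2.
\]
\item[(v)] (Azuma \cite{azuma}) If $X_1,\dots,X_J$ are real martingale differences with $|X_j|\le b$, then $|\sum_jX_j|>a$ has probability at most $2\e^{-a^2/(2Jb^2)}$, for every $a>0$.
\end{itemize}
\end{lemma}

\end{document}
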